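# Dynamic Group Sparsity with One Random Test Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the measurement bound for dynamic group sparse data stated by Huang, Huang and Metaxas. Such data have at most $k$ nonzero coefficients out of $n$, forming at most $q$ connected groups in a graph of bounded degree. We show that a normalized matrix with independent isotropic subgaussian rows has the restricted isometry property on these data, with constant $\delta$ and probability at least $1-e^{-t}$, once it has $C\delta^{-2}(k+q\log(n/q)+t)$ rows. The constant $C$ is explicit and depends only on the degree and the subgaussian constant. The order of the bound is known, and our contribution is the argument. Instead of enumerating supports and discretizing spheres, we test the matrix on one random vector. The proof is self-contained.

## 1. Introduction

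In compressive sensing, a signal $x\in\mathbb R^n$ is observed through

$$y=\Phi x+e, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ is random and $e$ is noise. Stable recovery is possible when $\Phi$ nearly preserves the lengths of differences of candidate signals [4]. For $k$-sparse signals, $m=\mathcal O(k\log(en/k))$ measurements suffice [2]. Huang, Huang and Metaxas [8] considered signals whose nonzero coefficients form $q$ groups of unknown sizes, shapes and positions. Their main theoretical result, Lemma 2 of [8], lowers the requirement to $m=\mathcal O(k+q\log(n/q))$.

One class of proofs for such bounds starts from the number of possible supports. This is the approach of [8] and of model-based compressive sensing [1]. Cevher et al. [5] enumerate the supports of one-dimensional clustered signals. Huang, Zhang and Metaxas [9] encode connected regions of a graph, and also interpret code lengths as probabilities of supports. Hegde, Indyk and Schmidt [7] count supports in a weighted graph model that contains the present one. The count is then passed to a theorem on unions of subspaces, such as that of Blumensath and Davies [3]. Behind that theorem are the construction of a net on each sphere, a packing bound for its size, an approximation argument leading from the net to the sphere, and a union bound [2, 13].

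A second class of arguments replaces the net by an average. Zhivotovskiy [14, Proposition 2] treats a single subspace using uniform distributions on balls and the variational formula for relative entropy. This belongs to the PAC-Bayesian method of Catoni and his coauthors, also used by Oliveira [11].

In this paper, one random vector takes care of both the support and the coefficients. It has a definite chance of exposing every matrix that violates the restricted isometry property. A subgaussian matrix is rarely exposed by a vector drawn independently of it, so violations must be rare. This has three advantages: 1) supports, group sizes and group shapes are never encoded or counted; 2) the net, its packing bound and the approximation argument are replaced by the inclusion of one ball in one cone; and 3) no entropy formula or uniform deviation theorem is needed.

The ingredients have earlier sources. Bounding the probability of a percolation cluster through its size and boundary is a classical device for lattice animals [10]. Detecting an extreme eigenvalue with a random vector goes back at least to Dixon [6]. The volume ratio of two balls also underlies the net bounds and [14]. We have not found the combination below in the literature.

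Section 2 recalls the definitions and proves the standard estimate for one fixed vector. Section 3 contains the theorem, its proof and its consequence for recovery. Section 4 compares the result with [8], and Section 5 concludes.

## 2. Theory Review

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $0<\delta<1$. For a matrix $\Phi\in\mathbb R^{m\times n}$, define the quadratic form

$$Q(x)=\|\Phi x\|^2-\|x\|^2 .$$

**Definition ($\mathcal A$-RIP [3]).** *Let $\mathcal A\subset\mathbb R^n$ be a union of subspaces. The matrix $\Phi$ has the $\mathcal A$-restricted isometry property with constant $\delta$ if $|Q(x)|\le\delta\|x\|^2$ for all $x\in\mathcal A$.*

**Definition ($K$-subgaussian matrix).** *A random matrix $\Phi$ is $K$-subgaussian if its rows are $a_1/\sqrt m,\dots,a_m/\sqrt m$, where the $a_i$ are independent and, for every unit vector $u$,*

$$\mathbb E\langle a_i,u\rangle^2=1,\qquad \mathbb E\exp\big(\langle a_i,u\rangle^2/K^2\big)\le2 .$$

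This includes the usual case in which the $a_i$ have independent centered entries $\xi$ of variance one with $\mathbb Ee^{s\xi}\le e^{\sigma^2s^2/2}$ for all real $s$. Indeed, $X=\langle a_i,u\rangle$ satisfies the same bound. With an independent standard normal $g$ and $K^2=8\sigma^2/3$, we get $\mathbb Ee^{X^2/K^2}=\mathbb Ee^{\sqrt2gX/K}\le\mathbb Ee^{\sigma^2g^2/K^2}=2$. Gaussian and random sign matrices have $\sigma=1$.

Call a vector $z$ a **witness** for $\Phi$ if $|Q(z)|>\frac\delta2\|z\|^2$. The following is the usual Bernstein estimate (see [13]), which we prove for completeness.

**Lemma 1.** *If $\Phi$ is $K$-subgaussian, then each fixed $z\in\mathbb R^n$ is a witness with probability at most $2\exp(-m\delta^2/(16K^4))$.*

**Proof.** Zero is never a witness, so we may assume $\|z\|=1$. Put $Y_i=\langle a_i,z\rangle^2/K^2$. Then $\mathbb EY_i=K^{-2}$ and $\mathbb Ee^{Y_i}\le2$, which also gives $K\ge1$. For $y\ge0$ and $|s|\le1$, comparing power series shows that $e^{sy}\le1+sy+s^2(e^y-1)$. Hence $\mathbb Ee^{sY_i}\le\exp(sK^{-2}+s^2)$. Since $mQ(z)/K^2=\sum_i(Y_i-K^{-2})$, independence and Markov's inequality give, for either sign and $0<s\le1$,

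$$\mathbb P\big(\pm Q(z)>\delta/2\big)\le\exp\Big(ms^2-\frac{ms\delta}{2K^2}\Big).$$

Take $s=\delta/(4K^2)$. ∎

## 3. Dynamic Group Sparsity

### 3.1. Dynamic Group Sparse Data

Let the sites $1,\dots,n$ be the vertices of a graph with degrees at most $\Delta$, where $\Delta\ge1$. The *groups* of a set of sites are the connected components of the subgraph it induces. For the $d$-dimensional data of [8], the graph is the grid and $\Delta=2d$.

To allow sparsity under a linear transform, fix arbitrary vectors $\psi_1,\dots,\psi_n\in\mathbb R^n$, for example the standard basis. Write $E_S=\operatorname{span}\{\psi_i:i\in S\}$, so that $\dim E_S\le|S|$.

**Definition (the model $\mathcal G_{k,q}$).** *For $1\le q\le k\le n$, a set $S$ is admissible if it has at most $k$ sites and at most $q$ groups. The model $\mathcal G_{k,q}$ is the union of the subspaces $E_S$ over all admissible $S$.*

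**Theorem.** *Let $\Phi\in\mathbb R^{m\times n}$ be $K$-subgaussian, $0<\delta<1$ and $t>0$. If*

$$m\ge\frac{16K^4}{\delta^2}\Big(4k+k\log(\Delta+1)+q\log\frac nq+t\Big), \tag{2}$$

*then $\Phi$ has the $\mathcal G_{k,q}$-RIP with constant $\delta$, with probability at least $1-e^{-t}$.*

**Proof.** Draw a test vector $Z$, independently of $\Phi$, as follows.

- Open each site independently with probability $p=1/(\Delta+1)$.
- Keep each group of the open set independently with probability $h=q/(n+q)$. Let $T$ be the union of the kept groups.
- Choose $Z$ uniformly from the unit ball of $E_T$, with $Z=0$ if $E_T=\{0\}$.

Fix any matrix $\Phi$ that violates the RIP. There is then an admissible $S$ for which

$$M=\max\{|Q(x)|:x\in E_S,\ \|x\|=1\}>\delta .$$

We bound from below the probability that $Z$ is a witness for this matrix.

*Step 1: finding the support.* At most $\Delta k$ sites outside $S$ are adjacent to $S$. The probability that these are all closed and that $S$ is entirely open is at least

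$$p^k(1-p)^{\Delta k}\ge\big(e(\Delta+1)\big)^{-k},$$

because $(1+1/\Delta)^\Delta\le e$. For any such configuration, the $c\le q$ groups of $S$ are groups of the open set, and the open set has at most $n-c$ other groups. We keep exactly the groups of $S$ with probability at least

$$h^c(1-h)^{n-c}=\Big(\frac qn\Big)^c\Big(1+\frac qn\Big)^{-n}\ge\Big(\frac q{en}\Big)^q .$$

Therefore

$$\mathbb P(T=S)\ge\big(e(\Delta+1)\big)^{-k}\Big(\frac q{en}\Big)^q. \tag{3}$$

*Step 2: finding the direction.* The symmetric operator representing $Q$ on $E_S$ has a unit eigenvector $v$ with $|Q(v)|=M$. Write $z\in E_S$ as $z=\alpha v+w$ with $w\perp v$. Then $Q(z)=\alpha^2Q(v)+Q(w)$, so

$$|Q(z)|\ge M(\alpha^2-\|w\|^2).$$

Let $B$ be the ball in $E_S$ with center $\frac23v$ and radius $\frac13$. For $z\in B$ we have $\|w\|^2\le\frac19-(\alpha-\frac23)^2$, and thus

$$\alpha^2-3\|w\|^2\ge(2\alpha-1)^2\ge0 .$$

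It follows that $\alpha^2-\|w\|^2\ge\frac12\|z\|^2$. As $M>\delta$ and $0\notin B$, every point of $B$ is a witness. Moreover, $B$ lies in the unit ball of $E_S$ and occupies a fraction $3^{-\dim E_S}\ge3^{-k}$ of its volume. Together with (3), this gives

$$\mathbb P_Z(Z\text{ is a witness for }\Phi)\ge\rho:=\big(3e(\Delta+1)\big)^{-k}\Big(\frac q{en}\Big)^q. \tag{4}$$

*Step 3: averaging.* Now let $\Phi$ be random. Condition first on $\Phi$ and use (4). Then condition instead on $Z$ and use Lemma 1. We obtain

$$\rho\;\mathbb P(\Phi\text{ violates the RIP})\le\mathbb P(Z\text{ is a witness for }\Phi)\le2\exp\Big(-\frac{m\delta^2}{16K^4}\Big).$$

Since $1\le q\le k$ and $\log(6e^2)<4$, we have $\log(2/\rho)\le4k+k\log(\Delta+1)+q\log(n/q)$. By (2), the RIP fails with probability at most $e^{-t}$. ∎

For fixed $d$, $K$, $\delta$ and $t$, condition (2) asks for $m=\mathcal O(k+q\log(n/q))$ measurements. This is Lemma 2 of [8], with all the hidden dependences made explicit.

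### 3.2. Dynamic Group Sparsity Recovery

Stable recovery follows in the usual way.

**Corollary.** *Suppose $2k\le n$ and the hypotheses of the Theorem hold with $(2k,2q)$ in place of $(k,q)$. With probability at least $1-e^{-t}$, the following holds for all $x\in\mathcal G_{k,q}$ and all $e\in\mathbb R^m$. If $y=\Phi x+e$ and $\hat x$ minimizes $\|y-\Phi\hat x\|$ over $\mathcal G_{k,q}$, then*

$$\|\hat x-x\|\le\frac{2\|e\|}{\sqrt{1-\delta}} .$$

**Proof.** A union of two admissible sets has at most $2k$ sites and $2q$ groups, so $\hat x-x\in\mathcal G_{2k,2q}$. By the Theorem and minimality,

$$\sqrt{1-\delta}\,\|\hat x-x\|\le\|\Phi(\hat x-x)\|\le\|y-\Phi\hat x\|+\|e\|\le2\|e\|. \qquad ∎$$

If the true signal is $x+r$ with $x\in\mathcal G_{k,q}$, the same estimate applies with $e+\Phi r$ as the noise. The corollary concerns the exact minimizer. Like Lemma 2 of [8], it makes no assertion about the convergence of a greedy algorithm.

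## 4. Discussion

The count printed in [8] assigns the groups to disjoint regions of prescribed sizes, and allows $(2d-1)^{r-1}$ shapes per position for a group of $r$ sites. The latter estimate is too small in general. In the plane there are $760$ connected shapes with seven sites up to translation [12], whereas $3^6=729$. Our proof uses neither step. It also yields a valid count as a by-product: the events $\{T=S\}$ are disjoint, so (3) shows that there are at most $(e(\Delta+1))^k(en/q)^q$ admissible sets.

The distribution of $\Phi$ enters only through Lemma 1. For any random matrix for which each fixed vector is a witness with probability at most $\eta$, the same proof bounds the probability of violating the RIP by $\eta/\rho$. The result therefore also holds, with the corresponding constants, when subgaussian matrices are specified by a concentration inequality for fixed vectors, as in [2].

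## 5. Conclusions

We have proved the $\mathcal O(k+q\log(n/q))$ measurement bound of [8] for subgaussian matrices and connected groups in any graph of bounded degree, under any fixed linear transform. Beyond concentration for one fixed vector, the proof needs the probability of one percolation event, the volume of one ball, and an exchange of the order of averaging.
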